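# Exact Linear Features Do Not Make Risk-aware Markov Decision Processes Tractable: A Dichotomy for Law-invariant Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes (MDPs) whose objective nests a law-invariant coherent risk measure. The risk-to-go function is exactly linear in $d$ known bounded features, and transitions are accessed through a simulator. We prove that the worst-case number of calls needed to evaluate one policy to accuracy $\varepsilon$ is polynomial in $d$, $1/\varepsilon$ and the effective horizon $H$ if and only if the risk measure is the expectation. For every other such measure that gives vanishing risk to events of vanishing probability, $e^{\Omega(H)}$ calls are needed at constant accuracy with $d$ polynomial in $H$, even if each call returns the exact next-state distribution. When a non-neutral measure with bounded dual densities is mixed into the expectation with weight $b$, polynomial complexity ends at $b\approx H^{-1/2}$, up to a logarithmic factor. The proofs rest on an exact interpolation property of risk measures.

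## I. Introduction

Markov decision processes are the standard model of sequential decisions under uncertainty. A decision maker who cares about more than the mean cost can replace each conditional expectation by a coherent risk measure, such as conditional value-at-risk (CVaR) or mean-semideviation. The resulting Markov risk measures are time consistent and satisfy a Bellman equation [2]. They also describe robust MDPs in which each transition law may move within a divergence ball.

Large problems require function approximation. Yu, Haskell and Xu [1] extended the fitted value iteration of Munos and Szepesvári [3] to Markov risk measures, with the aim of solving the whole class efficiently. Their $p$-norm guarantee needs a function family that is nearly closed under the Bellman operator. It also needs a sampling distribution that covers every kernel in the risk envelope. For risk-neutral MDPs with a simulator, both requirements can be avoided. A single policy is evaluated by plain Monte Carlo. A near-optimal policy can be found with polynomially many calls when all action-value functions are linear in known features [4], or when the optimal value function is linear and the number of actions is fixed [5]. This paper asks for which risk measures a good representation is enough.

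The known risk-aware results use more than a good representation. Sharp bounds for iterated CVaR and optimized certainty equivalents grow with the number of states [6], [7]. Projected Bellman equations are analyzed in [8]–[10] when worst-case transition probabilities are within a factor $1+O(1-\gamma)$ of the sampled ones, where $\gamma$ is the discount factor. The closest lower bounds concern risk-neutral control. Weisz, Amortila and Szepesvári [11] proved exponential hardness under linear realizability with exponentially many actions, and Weisz, Szepesvári and György [12] reduced the number of actions to a polynomial. We borrow their ideas of a hidden hypercube vertex, polynomial features, and values that shrink from round to round. Their constructions depend on an exact maximum over a growing action set. An arbitrary fixed risk measure need not provide such a maximum, and it may be very close to the expectation.

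Our first contribution is a dichotomy for all law-invariant coherent risk measures. The expectation is the only one for which a policy with an exactly linear risk-to-go function can always be evaluated with polynomially many simulator calls. For the others, the worst-case cost is exponential in the horizon or infinite. We also locate the degree of risk aversion at which polynomial complexity ends, for mixtures of the expectation with a measure whose dual densities are bounded.

The second contribution is the tool that keeps the construction exact for a risk measure with no formula. Suppose the measure is not the expectation and gives vanishing risk to events of vanishing probability. Then any bounded function on a uniform grid is exactly the risk of a random quadratic polynomial of polynomially bounded size. One Bellman backup can therefore perform an arbitrary table lookup.

Section II gives the preliminaries and Section III states the results. Section IV presents the interpolation property. Section V proves the main results, and Section VI concludes. Technical proofs are in the Appendix.

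## II. Preliminaries

### A. Classical MDP

An MDP has a finite state space $\mathbb S$, a finite action set, a kernel $P$, a cost $c$ and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ and scale costs to $[0,1-\gamma]$, so that all values lie in $[0,1]$.

Except in Corollary 2 there is one action, which amounts to fixing a policy. We then write $c(s)$ and $Y^s\sim P(\cdot|s)$. Averaging truncated trajectories estimates the expected discounted cost to accuracy $\varepsilon$ with $O(H\varepsilon^{-2}\ln(2/\varepsilon))$ samples.

### B. Risk-aware MDP

Let $\rho$ be a law-invariant coherent risk measure on bounded random variables over an atomless standard probability space. Thus $\rho$ is convex, monotone, translation equivariant and positively homogeneous, and it depends only on the law of its argument. The risk-to-go $J$ is the unique fixed point of the supremum norm contraction [2]
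$$[TJ](s)=c(s)+\gamma\rho(J(Y^s)).$$

Let $g(p)$ be the risk of a Bernoulli variable with mean $p$. If $X=v_1$ with probability $p$ and $X=v_2\le v_1$ otherwise, then
$$\rho(X)=g(p)v_1+(1-g(p))v_2.\tag{1}$$
We measure risk aversion by the premium on a fair coin,
$$\kappa\triangleq g(1/2)-1/2\in[0,1/2].$$
By Kusuoka's theorem [13], [14], $\rho$ is a supremum of mixtures of $\mathrm{CVaR}_\alpha$, $\alpha\in[0,1)$. Every $\alpha>0$ puts a positive premium on a fair coin. Hence $\kappa=0$ only when $\rho=\mathbb E$.

**Assumption 1.** $\rho\ne\mathbb E$, and $g(p)\to0$ as $p\to0$.

Subadditivity gives $|g(p)-g(p')|\le g(|p-p'|)$. Under Assumption 1, $g$ is therefore continuous and maps $[0,1]$ onto $[0,1]$. Let $\omega$ be the largest number in $(0,\kappa/8]$ with $g(\omega)\le\kappa/8$.

### C. Notation

| Symbol | Meaning |
|---|---|
| $H$ | Effective horizon |
| $J$, $T$ | Risk-to-go function and Bellman operator |
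| $g(p)$ | Risk of an event of probability $p$ |
| $\kappa$, $\omega$ | Premium on a fair coin; probability below which $g\le\kappa/8$ |
| $\phi$, $d$ | Feature map and its dimension |
| $\chi_U(x)$ | The monomial $\prod_{j\in U}x_j$ on $\{\pm1\}^n$ |
| $w\circ x$ | Coordinatewise product |

## III. The Problem and Main Results

An algorithm is given $\rho$, $\gamma$, $\mathbb S$, the costs, an initial state $s_0$ and features $\phi:\mathbb S\to\mathbb R^d$. The unknown kernel satisfies the following promise.

**Assumption 2.** There is $\theta\in\mathbb R^d$ with $\|\theta\|_2\le\sqrt d$ such that $J(s)=\phi(s)^\top\theta$ and $\|\phi(s)\|_2\le1$ for every $s\in\mathbb S$.

A *simulator call* at any chosen state $s$ returns a fresh sample of $Y^s$. An *exact call* returns the whole distribution $P(\cdot|s)$. Algorithms may be randomized and adaptive, and computation is free.

For $\varepsilon\in(0,1)$, let $N_\rho(d,\gamma,\varepsilon)$ be the smallest budget of simulator calls with which some algorithm estimates $J(s_0)$ within $\varepsilon$, with probability at least $2/3$, on every such instance. Define $N^{\rm ex}_\rho$ in the same way for exact calls. Clearly $N^{\rm ex}_\rho\le N_\rho$.

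### A. Arbitrary risk measures

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. If $\rho$ satisfies Assumption 1, $\varepsilon\le1/64$ and $d\ge\omega^{-C_0}$, then
$$N^{\rm ex}_\rho(d,\gamma,\varepsilon)\ \ge\ \frac17\exp\Big(c_0\min\big\{d^{c_0},\ \kappa^2H\ln\min(d,1/\varepsilon)\big\}\Big).\tag{2}$$

In particular, for fixed $\rho$ and $\varepsilon=1/64$, a number of features polynomial in $H$ permits instances that need $e^{\Omega(H)}$ calls. Because the calls are exact, better one-step risk estimators cannot help.

**Corollary 1.** For a law-invariant coherent $\rho$, the quantity $N_\rho(d,\gamma,\varepsilon)$ is bounded by a polynomial in $d$, $H$ and $1/\varepsilon$ if and only if $\rho=\mathbb E$.

For control, define $Q^\pi(s,a)=c(s,a)+\gamma\rho(J^\pi(Y^{s,a}))$, where $J^\pi$ is the risk-to-go of policy $\pi$. Let $J^*$ and $Q^*$ be the optimal functions.

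**Corollary 2.** Under the conditions of Theorem 1, the bound (2) also holds for finding an action with $Q^*(s_0,a)\le J^*(s_0)+\varepsilon$, with probability $2/3$, in a two-action MDP. It holds even if $J^*$ and every $Q^\pi$ are linear in $d$ known features with the norm bounds of Assumption 2.

So the guarantees of [4] and [5] have no counterpart for these risk measures. A polynomial guarantee needs some further hypothesis, such as those in [1].

### B. Mild risk aversion

We next ask how much risk aversion can be afforded.

**Assumption 3.** $\rho\ne\mathbb E$, and there is $\Lambda\ge1$ with $\rho(X)\le\Lambda\mathbb E[X]$ for all $X\ge0$.

This says that the dual densities of $\rho$ are bounded by $\Lambda$. It implies Assumption 1.

**Theorem 2.** Let $\rho$ satisfy Assumption 3 and have premium $\kappa$. Put $\rho_b=(1-b)\mathbb E+b\rho$ for $b\in(0,1]$. There is an absolute constant $C$ such that the following hold.

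1. For all $b$ and $d$, $\ N_{\rho_b}\le\exp\big(CH\ln(2/\varepsilon)\ln(2\Lambda H/\varepsilon)\big)$.
2. If $b^2\le1/(2\Lambda H)$, then $N_{\rho_b}\le(\Lambda dH/\varepsilon)^C$.
3. If $b^2\ge1/H$, $\varepsilon\le1/64$ and $d\ge(\Lambda H/\kappa)^C$, then $N^{\rm ex}_{\rho_b}\ge\frac17\exp(c_0\kappa^2b^2H)$.

Part 1 uses sparse sampling [15], which ignores the features. For fixed $\rho$, $b$ and $\varepsilon\le1/64$, and $d$ as in part 3, exact features can thus improve its worst-case exponent by at most a factor $O(\ln H)$.

Part 2 is attained by the algorithm of [1]. Its proof adapts the contraction argument of [8], [9], using the second moment of the dual densities. For fixed $\rho$, parts 2 and 3 show that the complexity is polynomial when $b^2H$ is small and superpolynomial when $b^2H/\ln H\to\infty$.

## IV. Risk-to-go Interpolation

Assumption 1 covers the usual choices of $\rho$.

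**Example 1 (Mean-semideviation).** Let $\rho(X)=\mathbb EX+b\|(X-\mathbb EX)_+\|_k$ with $b\in(0,1]$ and $1\le k<\infty$. Then $g(p)=p+bp^{1/k}(1-p)$ and $\kappa=b2^{-1-1/k}$. Assumption 3 also holds when $k=1$.

**Example 2 (CVaR).** For $\alpha\in(0,1)$ we have $g(p)=\min\{1,p/(1-\alpha)\}$. Assumption 3 holds with $\Lambda=1/(1-\alpha)$.

**Example 3 (Divergence balls).** The worst-case mean over a Kullback–Leibler ball of radius $\delta>0$ has $\kappa>0$ and $g(p)\le(\delta+\ln2)/\ln(1/p)$.

The expectation of a random quadratic polynomial is again quadratic. Under Assumption 1, its risk can match any function on a grid.

**Lemma 1.** Let Assumption 1 hold, let $m\ge1$ be an integer, and let $\psi:\{0,\frac1m,\dots,1\}\to[-1,1]$. There is a random polynomial $Z$ of degree at most two, with finitely many realizations, such that
$$\rho(Z(u))=\psi(u)\ \text{ for all }u\in\{0,\tfrac1m,\dots,1\},\qquad \sup_{u\in[0,1]}|Z(u)|\le(m/\omega)^{13}.$$

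The proof starts from a small fair gamble, which forces every optimal dual density to rise sharply near zero. To each grid point we attach a rare, adjustable spread. It straddles the rise at that grid point, and it lies far below and dispersed at all the others. Each spread then controls essentially one value, and a fixed point argument sets all values exactly. The argument does not require $\rho$ to be differentiable.

## V. Proofs of Main Results

Section V-A builds the hard instances. Sections V-B and V-C prove the results of Sections III-A and III-B.

### A. The construction

Let Assumption 1 hold. Let $r$ be the least odd integer with $r\ge2/\kappa^2$, so $r\le3/\kappa^2$. Fix integers $n\ge1$ and $M$, and set
$$L=nr,\qquad M\ge\max\{2000,\ n,\ 1/\omega,\ \gamma^{-L}\},\qquad m=M^4,\qquad D=500.\tag{3}$$
The constants are not optimized. The following is a standard random sampler construction.

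**Lemma 2.** There are nondecreasing functions $t_1,\dots,t_m:\{\pm1\}^n\to\{0,1\}$, where $t_i$ depends only on a set $U_i$ of coordinates with $2^{|U_i|}\le M^{40}$, whose average $t$ satisfies:

- $t(z)\le1/M$ if at most $0.6n$ entries of $z$ are positive;
- $t(z)\ge1-1/M$ if at least $0.8n$ entries of $z$ are positive.

Let $\mathcal U$ consist of all subsets of the sets $W\cup U_{i_1}\cup\dots\cup U_{i_D}$ with $|W|\le2$. Let $\mathcal V$ be the span of $\{\chi_U:U\in\mathcal U\}$. Then
$$\dim\mathcal V\le M^2(mM^{40})^D=M^{22002}.$$

The instances are indexed by a hidden vector $x\in\{\pm1\}^n$. Each state has a *label* $f_s\in\mathcal V$, and its risk-to-go will be $\frac12+f_s(x)$. The next result gives one kernel that satisfies the Bellman equation at each state for almost all $x$.

**Proposition 1.** There are a finite state space, labels $f_s\in\mathcal V$, a kernel $P_0$ and sets $E_s\subset\{\pm1\}^n$ with the following properties.

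1. Two absorbing states $\top$ and $\bot$ have labels $\frac12$ and $-\frac12$, and $E_\top=E_\bot=\emptyset$. Every other state has $\|f_s\|_\infty\le\frac14$ and
$$f_s(x)=\gamma\rho(f_Y(x)),\quad Y\sim P_0(\cdot|s),\qquad\text{for all }x\notin E_s.\tag{4}$$
2. Each $E_s$ contains at most a fraction $e^{-n/50}$ of $\{\pm1\}^n$.
3. Two states have the labels $a_0(1\pm x_1)/2$, where $a_0\ge\gamma^L/8$.

*Proof.* We use three ways of choosing successors. In each, (4) holds for all $x$.

*Mixing.* Let $f_1\ge f_2$ pointwise and $\nu\in[0,1]$, and choose $p$ with $g(p)=\nu$. By (1), a state labeled $\gamma(\nu f_1+(1-\nu)f_2)$ may move to the label $f_1$ with probability $p$ and to $f_2$ otherwise.

*Splitting.* Suppose $f$ has $k\ge2$ nonconstant monomials, and let $\|f\|_1$ be the sum of the absolute values of all its coefficients. Divide its terms to write $f=f_1+f_2$, with at most $\lceil k/2\rceil$ nonconstant monomials in each part. Mix the pointwise ordered labels
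$$(2f_1+\|f\|_1)/\gamma\ \ge\ (2f_2-\|f\|_1)/\gamma$$
with $\nu=\frac12$. This produces $f$, and the coefficient norm grows by a factor of at most $6$. After at most $\lceil\log_2k\rceil$ repetitions, every label has at most one nonconstant monomial, which is a monomial of $f$. Since $\|f\|_1\le2k\|f\|_\infty$, all labels created have supremum norm at most $(2k)^4\|f\|_\infty$.

*Lookup.* Suppose $f\neq0$ is a function of a statistic $u(x)\in\{0,\frac1k,\dots,1\}$. Apply Lemma 1 to that function divided by $\|f\|_\infty$. The state may then move to the random label $\|f\|_\infty Z(u(x))/\gamma$.

We now create the states in four steps. Only Step 2 has $E_s\ne\emptyset$.

**Step 1: coin tossing.** Let $\mathcal B=\{\pm\chi_W:|W|\le2\}$, and put $F_\chi=(1+\chi)/2\in\{0,1\}$ for $\chi\in\mathcal B$.

Consider $L$ signs arranged in $n$ consecutive blocks of length $r$. Given a prefix $y$ of these signs, complete it independently at random, so that each missing sign in block $j$ equals $x_j$ with probability $\frac12+\kappa$. Let $w_j$ be the majority of block $j$, and define
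$$K_y(x)=\mathbb E\big[t(w\circ x)^D\big]\in[0,1].$$
The entries of $w\circ x$ are independent, and the law of the $j$th depends on $x$ only through $x_j$. Expanding $t^D$ therefore shows that $F_\chi K_y\in\mathcal V$.

For every $\chi\in\mathcal B$ and every prefix $y$, create a state $(\chi,y)$ with label
$$\tfrac14\gamma^{L-|y|}F_\chi K_y.$$
If $|y|<L$, the kernel $P_0$ appends a *fair* sign. Suppose this sign belongs to block $j$. Since $t$ and majority are nondecreasing, the successor obtained by appending $x_j$ has the weakly larger value. By (1), $\rho$ gives it weight $\frac12+\kappa$. This is its weight in the definition of $K_y$, so (4) holds.

For the empty prefix, $K_\emptyset$ does not depend on $x$. Hoeffding's inequality gives $\mathbb P(w_j\ne x_j)\le e^{-2r\kappa^2}<0.02$. By Markov's inequality, at least $0.8n$ coordinates agree with probability at least $0.9$. Thus
$$K_\emptyset\ge0.9(1-D/M)\ge\tfrac12.$$
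The *entry state* $e_\chi=(\chi,\emptyset)$ has label $a_0F_\chi$, where
$$a_0=\gamma^LK_\emptyset/4\ge\gamma^L/8\ge1/(8M).$$
This proves property 3.

**Step 2: shrinking.** If $|y|=L$, then $w$ is determined and the label is $\frac14F_\chi\,t(w\circ x)^D$. Apply Lemma 1 on the grid of mesh $1/m$ to
$$\psi(u)=(Mu)^D\,\mathbf 1\{u\le1/M\}.$$
Let the state move to the random label
$$\frac{F_\chi(x)\,Z(t(w\circ x))}{4\gamma M^D}.\tag{5}$$
Because $F_\chi\in\{0,1\}$, identity (4) holds outside
$$E_s=\{x:t(w\circ x)>1/M\}.$$
Every $x\in E_s$ agrees with $w$ in more than $0.6n$ coordinates. Hoeffding's inequality gives property 2.

The labels (5) belong to $\mathcal V$. They are bounded by $(m/\omega)^{13}M^{-D}\le M^{65-D}$ on the whole cube, including $E_s$.

**Step 3: lowering the degree.** A label (5) is a linear combination of $F_\chi$, $F_\chi t_i$ and $F_\chi t_it_j$, with each $t_i$ evaluated at $w\circ x$. It has at most $4m^2M^{80}\le M^{89}$ monomials. Splitting reduces it to labels of the form $a\chi_U+a'$ and multiplies the norm bound by at most $M^{357}$.

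If $|U|>2$, such a label is a function of the fraction of positive coordinates of $x$ in $U$. Apply lookup to this statistic. The norm grows by at most $2(n/\omega)^{13}\le M^{27}$, and the successors have degree at most two in $x$. They have at most $M^2$ nonconstant monomials, so a second splitting costs a factor of at most $M^9$.

Since $65+357+27+9<460$, every label created in Steps 2 and 3 has norm at most $M^{-40}$. All of them lie in $\mathcal V$. Each state that still lacks successors has a label
$$2aF_\chi+a',\qquad\chi\in\mathcal B,\quad0\le a\le M^{-40},\quad|a'|\le M^{-40}.$$

**Step 4: returning.** For such a label put
$$\nu=2|a'|/\gamma\le\tfrac12,\qquad a''=\frac{2a}{\gamma(1-\nu)}\le8M^{-40}.$$
Mix a new state labeled $a''F_\chi$, with weight $1-\nu$, and an absorbing state, with weight $\nu$. Use $\top$ if $a'\ge0$ and $\bot$ otherwise. The labels are pointwise ordered, and the result is $2aF_\chi+a'$.

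For the new state, mix $e_\chi$, with weight $a''/(\gamma a_0)\le1$, and the entry state $e_{-1}$, whose label is zero. Every state now has successors, and finitely many states were created. ∎

### B. Analysis for arbitrary risk measures

*Proof of Theorem 1.* Set
$$M=\lfloor d^{1/22002}\rfloor,\qquad M'=\min(M,1/\varepsilon),\qquad n=\min\{M,\lfloor\kappa^2H\ln(M')/36\rfloor\}.$$
Since $\omega\le1/16$, a large absolute $C_0$ ensures $M\ge\max(2000,1/\omega)$. Then $M'\ge64$. It suffices to show that at least $e^{n/50}/6$ calls are needed, because this implies (2) for a small absolute $c_0$. If $n=0$, it says only that one call is needed, which is clear. Assume $n\ge1$.

Using $\ln(1/\gamma)\le2/H$, we obtain
$$\gamma^{-L}\le e^{6n/(\kappa^2H)}\le(M')^{1/6}\le M'/32.$$
Hence (3) holds, and Proposition 1 applies with $a_0\ge4/M'\ge4\varepsilon$.

Give $\top$ the cost $1-\gamma$, give $\bot$ the cost $0$, and give every other state the cost $(1-\gamma)/2$. For each $x$, define a kernel $P_x$ as follows.

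- If $x\notin E_s$, let $P_x(\cdot|s)=P_0(\cdot|s)$.
- If $x\in E_s$, move to $\top$ with probability $p$ and to $\bot$ otherwise, where $g(p)=\frac12+f_s(x)/\gamma\in[0,1]$.

By (1), (4) and translation equivariance, the function $s\mapsto\frac12+f_s(x)$ satisfies the Bellman equation of $P_x$ at every state. By uniqueness it is the risk-to-go $J_x$.

Let $\phi(s)$ be the coefficient vector of $\frac12+f_s$ in the basis $(\chi_U)_{U\in\mathcal U}$, and let $\theta_x=(\chi_U(x))_{U\in\mathcal U}$. Pad both with zeros to dimension $d$. Then $J_x=\phi^\top\theta_x$ and $\|\theta_x\|_2\le\sqrt d$. Parseval's identity gives $\|\phi(s)\|_2\le1$. Thus Assumption 2 holds, and none of the data given to the algorithm depends on $x$.

Choose $s_0$ with label $a_0(1+x_1)/2$. An $\varepsilon$-accurate estimate of $J_x(s_0)$ then determines $x_1$.

Draw $x$ uniformly. Run an algorithm with budget $N$ against $P_0$, stopping it after $N$ calls. This run is independent of $x$, so its guess of $x_1$ is correct with probability $\frac12$. With the same internal randomness, the run against $P_x$ is identical unless the first run calls a state $s$ with $x\in E_s$. That event has probability at most $Ne^{-n/50}$. Success with probability $\frac23$ therefore requires $N\ge e^{n/50}/6$. ∎

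*Proof of Corollary 1.* Monte Carlo handles $\rho=\mathbb E$. Under Assumption 1, take $\varepsilon=1/64$ and $d=\lceil H^{1/c_0}\rceil$ in Theorem 1, and let $H\to\infty$.

The remaining case is $g(0+)>0$. Use three states $s_0,\top,\bot$ with indicator features. Let $s_0$ move to $\top$ with probability $0$ or $p$, and to $\bot$ otherwise. The two values of $J(s_0)$ differ by at least $\gamma g(0+)$. The laws of the answers to $N$ simulator calls differ by at most $Np$ in total variation. Letting $p\to0$ shows that $N_\rho(3,\gamma,\varepsilon)=\infty$ whenever $\varepsilon<g(0+)/4$. ∎

*Proof of Corollary 2.* Add a new initial state with cost $(1-\gamma)/2$. Its two actions lead to the two states in property 3 of Proposition 1. At all other states the two actions coincide.

The new state is never revisited, so $Q^\pi$ does not depend on $\pi$. Its values there are $\frac12+\gamma a_0(1\pm x_1)/2$, and $J^*$ equals $\frac12$. As functions of $x$, all values of $Q^\pi$ and $J^*$ lie in $\mathcal V$, which supplies the features as before. The two actions differ by $\gamma a_0\ge2\varepsilon$. An $\varepsilon$-optimal action thus reveals $x_1$, and the preceding argument applies. ∎

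### C. Analysis for mild risk aversion

*Proof of Theorem 2.* Assumption 3 gives $|\rho_b(X)-\rho_b(X')|\le\Lambda\mathbb E|X-X'|$ for every coupling. For $X\in[0,1]$, let $\hat\rho$ be $\rho_b$ applied to the empirical law of $m$ samples. The quantile coupling and the Dvoretzky–Kiefer–Wolfowitz inequality yield
$$\mathbb P(|\hat\rho-\rho_b(X)|>\zeta)\le2e^{-2m\zeta^2/\Lambda^2}.\tag{6}$$

*Part 1.* Grow a tree of depth $k=\lceil H\ln(2/\varepsilon)\rceil$ with $m$ sampled successors per node. Put zero at the leaves and back up with $\hat\rho$.

Take $m=\lceil(2\Lambda H/\varepsilon)^{C'}\rceil$ for a large absolute $C'$. Apply (6) to the true values of $J$ at the children of each internal node. There are fewer than $m^k$ such nodes, so with probability at least $2/3$ all these errors are at most $\varepsilon/(2H)$. Since $\hat\rho$ is $1$-Lipschitz in the supremum norm, the error at the root is at most $\gamma^k+\varepsilon/2\le\varepsilon$. The tree uses at most $2m^k$ calls.

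*Part 2.* By Fact 1 in the Appendix, $\rho_b(X)=\mathbb E[(1-b+b\xi)X]$ for a dual density $\xi$ of $\rho$ at $X$. Assumption 3 gives $0\le\xi\le\Lambda$. Hence
$$\mathbb E(1-b+b\xi)^2\le1+b^2\Lambda\le1+(1-\gamma)/2\le\gamma^{-1/2}.$$
Subadditivity and the Cauchy–Schwarz inequality now give
$$|\rho_b(X)-\rho_b(X')|^2\le\gamma^{-1/2}\,\mathbb E(X-X')^2.$$
Let $\mu=(1-\sqrt\gamma)\sum_{k\ge0}\gamma^{k/2}P^k(\cdot|s_0)$. A sample from $\mu$ takes at most $2H$ calls on average. Since $\mu P\le\gamma^{-1/2}\mu$,
$$\|Tf-Tf'\|_{2,\mu}\le\sqrt\gamma\,\|f-f'\|_{2,\mu}.$$

Let $\mathcal F$ be the convex family of linear functions $\phi^\top\theta$ with values in $[0,1]$. Let $\Pi$ be the $L_2(\mu)$ projection onto it. The covering numbers of $\mathcal F$ at scale $\zeta$ are at most $(3/\zeta)^d$.

Run fitted value iteration [1, Algorithm 1] with $p=2$ for $K$ iterations. By the single-iteration bound [1, Lemma 4] (see also [3]) and (6), sample sizes polynomial in $d,\Lambda,K,1/\zeta$ ensure, with probability $5/6$, that
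$$\|\hat J_{k+1}-T\hat J_k\|_{2,\mu}\le\|\Pi T\hat J_k-T\hat J_k\|_{2,\mu}+\zeta\qquad(0\le k<K).$$
For $\zeta\le1$, convexity of $\mathcal F$ then gives $\|\hat J_{k+1}-\Pi T\hat J_k\|_{2,\mu}^2\le3\zeta$. The projection is nonexpansive and $\Pi TJ=J$. Since $\mu(s_0)\ge1/(2H)$,
$$|\hat J_K(s_0)-J(s_0)|\le\sqrt{2H}\,\big(\gamma^{K/2}+2H\sqrt{3\zeta}\big).$$
Values of $K$ and $1/\zeta$ polynomial in $H/\varepsilon$ make this at most $\varepsilon$. Stopping at six times the bound on the expected number of calls adds failure probability at most $1/6$.

*Part 3.* The measure $\rho_b$ has premium $b\kappa$, and its parameter $\omega$ is at least $b\kappa/(8\Lambda)\ge\kappa/(8\Lambda\sqrt H)$. For large $C$, the condition on $d$ gives $d\ge\omega^{-C_0}$ and $d^{c_0}\ge H$. Apply Theorem 1. ∎

## VI. Conclusion

An exactly linear risk-to-go function and a simulator guarantee polynomial sample complexity for only one law-invariant coherent risk measure, the expectation. Under Assumption 1, the obstruction persists with a single action and exact transition probabilities. For mixtures satisfying Assumption 3, it appears once the risk weight grows faster than $\sqrt{\ln(H)/H}$.

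Two questions remain open. First, the polynomial relating $d$ to $H$ in our construction has a very large degree, so the result is asymptotic, and the smallest sufficient dimension is unknown. Second, the construction uses positive homogeneity, and it does not cover convex measures such as the entropic risk.

## References

[1] P. Yu, W. B. Haskell, and H. Xu, "Approximate value iteration for risk-aware Markov decision processes," arXiv:1701.01290, 2017.

[2] A. Ruszczyński, "Risk-averse dynamic programming for Markov decision processes," *Math. Program.*, vol. 125, 2010.

[3] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, 2008.

[4] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[5] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári, "On query-efficient planning in MDPs under linear realizability of the optimal state-value function," *COLT*, 2021.

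[6] Z. Deng, S. Khan, and S. Zou, "Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model," *AISTATS*, 2025.

[7] O. Mortensen and M. S. Talebi, "On the sample complexity of discounted reinforcement learning with optimized certainty equivalents," arXiv:2605.21763, 2026.

[8] A. Tamar, S. Mannor, and H. Xu, "Scaling up robust MDPs using function approximation," *ICML*, 2014.

[9] Ü. Köse and A. Ruszczyński, "Risk-averse learning by temporal difference methods," arXiv:2003.00780, 2020.

[10] A. Ruszczyński and S. Yang, "Risk-averse control of Markov systems with value function learning," arXiv:2312.00946, 2023.

[11] G. Weisz, P. Amortila, and C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," *ALT*, 2021.

[12] G. Weisz, C. Szepesvári, and A. György, "TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions," *ALT*, 2022.

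[13] S. Kusuoka, "On law invariant coherent risk measures," *Adv. Math. Econ.*, vol. 3, 2001.

[14] E. Jouini, W. Schachermayer, and N. Touzi, "Law invariant risk measures have the Fatou property," *Adv. Math. Econ.*, vol. 9, 2006.

[15] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, 2002.

[16] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.

## Appendix

We record two standard facts.

**Fact 1.** Let $X$ be defined on a finite probability space with positive weights. There is a *dual density at $X$*, meaning a variable $\xi\ge0$ with $\mathbb E\xi=1$, $\mathbb E[\xi X]=\rho(X)$, and $\mathbb E[\xi X']\le\rho(X')$ for all $X'$. If the outcomes are equally likely, then:

1. $X(o)<X(o')$ implies $\xi(o)\le\xi(o')$;
2. for any fair sign $S$ on the space, $\rho(X')\ge\mathbb E[(1+2\kappa S)X']$ for all $X'$.

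Any subgradient of $\rho$ at $X$ gives such a density. For 1), let $X'$ be $X$ with its values at $o$ and $o'$ exchanged, and use $\mathbb E[\xi X']\le\rho(X')=\mathbb E[\xi X]$. For 2), average a dual density at $S$ over the permutations that preserve $S$. The average is a dual density at $S$ and a function of $S$. Since $\rho(S)=2\kappa$, it equals $1+2\kappa S$.

**Fact 2 (Poincaré–Miranda [16]).** Let $G:[-1,1]^k\to\mathbb R^k$ be continuous. Suppose that, for every $i$, $G_i(\lambda)\ge0$ when $\lambda_i=1$ and $G_i(\lambda)\le0$ when $\lambda_i=-1$. Then $G$ has a zero.

### Proof of Lemma 1

**The family of variables.** For $i=0,\dots,m$, let $u_i=i/m$ and $\vartheta_i=2\arctan u_i\in[0,\pi/2]$. These angles are at least $1/m$ apart. Put
$$h=\frac{\kappa}{72m^2},\qquad\tau=h^2,\qquad q=\frac1{\lceil1/(\omega\tau)\rceil},\qquad\sigma=\frac{\kappa h\tau q}{16}.$$
Then $\omega\tau/2\le q\le\min(\omega,\kappa\tau/4)$. The arcs $I_i=[\vartheta_i-h,\vartheta_i+h]$ are disjoint.

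Take three independent variables: a fair sign $S$, an indicator $B$ with mean $q$, and an angle $V$ uniform on $R$ equally spaced points of the circle. Realize them on $2R/q$ equally likely outcomes. Choose $R$ so large that
$$\mathbb P(V\in I_i)\ge h/4\ \text{ for all }i,\qquad1/R\le m\tau,\qquad2\pi/R\le\sigma.$$

For $\lambda\in[-1,1]^{m+1}$, let $\lambda(v)=\lambda_i$ on $I_i$ and $\lambda(v)=0$ off the arcs. Define
$$X_\lambda(\vartheta)=\begin{cases}\tau S,&B=0,\\ \tau S\,(3+\lambda(V))-(1-\cos(\vartheta-V)),&B=1,\end{cases}$$
and let $\Phi_i(\lambda)=\rho(X_\lambda(\vartheta_i))$. Each $\Phi_i$ is continuous.

At $\lambda=0$, the law is unchanged when $\vartheta$ is shifted by $2\pi/R$. Also, $X_0$ is $1$-Lipschitz in $\vartheta$. With $\bar\rho=\rho(X_0(0))$, this gives
$$|\Phi_i(0)-\bar\rho|\le\sigma\quad\text{for all }i.\tag{7}$$

Fix $i$ and $\lambda$. Write $X=X_\lambda(\vartheta_i)$, and let $\xi$ be a dual density at $X$. Put $\Delta_j=\tau\,\mathbb E[\xi SB\,\mathbf 1\{V\in I_j\}]$. For every $\lambda'$, Fact 1 gives
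$$\Phi_i(\lambda')-\Phi_i(\lambda)\ge\sum_j\Delta_j(\lambda'_j-\lambda_j).\tag{8}$$
We claim that
$$\Delta_i-\sum_{j\ne i}|\Delta_j|\ge2\sigma.\tag{9}$$

**The rise of the density.** Let $\xi_\pm=\mathbb E[\xi\mid B=0,S=\pm1]$. Part 2 of Fact 1 gives
$$\rho(X)\ge\mathbb E[(1+2\kappa S)X]\ge2\kappa\tau-2q\ge3\kappa\tau/2.$$
On the other hand, $X\le4\tau$ and $\mathbb E[\xi B]\le g(q)\le\kappa/8$. Therefore
$$\rho(X)=\mathbb E[\xi X]\le\tau(1-q)(\xi_+-\xi_-)/2+\kappa\tau/2.$$
It follows that $\xi_+-\xi_-\ge2\kappa$. Moreover, $(1-q)\xi_-\le\mathbb E\xi=1$, so $\xi_-\le2$.

**The diagonal term.** Suppose $B=1$ and $V\in I_i$. Then $1-\cos(\vartheta_i-V)\le\tau/2$. Hence $X>\tau$ if $S=1$, and $X<-\tau$ if $S=-1$. By part 1 of Fact 1, $\xi\ge\xi_+$ in the first case and $\xi\le\xi_-$ in the second. Thus
$$\Delta_i\ge\tau q\,\mathbb P(V\in I_i)\,\frac{\xi_+-\xi_-}{2}\ge\frac{\kappa h\tau q}4=4\sigma.$$

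**The other terms.** Let $j\ne i$ and $v\in I_j$. Then $3/(4m)\le|\vartheta_i-v|\le2$. On $[0,2]$ we have $1-\cos y\ge y^2/3$ and $\sin y\ge0.45y$. Consequently,
$$1-\cos(\vartheta_i-v)>5\tau,\qquad|\sin(\vartheta_i-v)|\ge1/(4m).$$

For each possible value $v\in I_j$ of $V$, there are two outcomes with $B=1$. Denote them $(v,+)$ and $(v,-)$, according to $S$. The first inequality gives $X(v,-)<X(v,+)<-\tau$, so
$$0\le\xi(v,-)\le\xi(v,+)\le\xi_-\le2.$$

By the second inequality, $1-\cos(\vartheta_i-v)$ is monotone along $I_j$ and changes by at least $1/(mR)$ between consecutive values of $V$. Let $k=\lfloor8m\tau R\rfloor+1$. If two values of $v$ are at least $k$ positions apart, their intervals $[X(v,-),X(v,+)]$ are disjoint. By Fact 1, their intervals $[\xi(v,-),\xi(v,+)]\subset[0,2]$ have disjoint interiors.

Summing separately over the $k$ residue classes of positions gives
$$0\le\Delta_j=\frac{\tau q}{2R}\sum_{v\in I_j}\big(\xi(v,+)-\xi(v,-)\big)\le\frac{\tau qk}R\le9m\tau^2q.$$
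The sum over $j\ne i$ is at most $9m^2h^2\tau q=2\sigma$. This proves (9).

**Exact interpolation.** If $\lambda_i=1$, apply (8) and (9) from the point $0$ to the point $\lambda$. With (7), this gives $\Phi_i(\lambda)\ge\bar\rho+\sigma$. If $\lambda_i=-1$, apply them from $\lambda$ to $0$, which gives $\Phi_i(\lambda)\le\bar\rho-\sigma$. By Fact 2, there is $\lambda$ with
$$\Phi_i(\lambda)=\bar\rho+\frac{\sigma\psi(u_i)}{1+u_i^2}\qquad(i=0,\dots,m).$$
Define
$$Z(u)=\frac{1+u^2}{\sigma}\big(X_\lambda(2\arctan u)-\bar\rho\big).$$
This polynomial has degree at most two, because
$$(1+u^2)\cos(2\arctan u-V)=(1-u^2)\cos V+2u\sin V.$$
Translation equivariance and homogeneity give $\rho(Z(u_i))=\psi(u_i)$.

Finally, $|X_\lambda|\le3$ and $|\bar\rho|\le3$. Using $\kappa\ge8\omega$ and $\omega\le1/16$, we obtain on $[0,1]$
$$|Z(u)|\le\frac{12}\sigma\le\frac{384\cdot72^5\,m^{10}}{\kappa^6\omega}\le(m/\omega)^{13}.\qquad∎$$

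### Proof of Lemma 2

Let $\ell=\lceil50\ln(2M)\rceil$, so that $2^\ell\le2^{36}M^{35}\le M^{40}$. For each $i$, independently sample $\ell$ coordinates uniformly with replacement. Set $t_i(z)=1$ if at least $0.7\ell$ of the sampled entries are positive, and $t_i(z)=0$ otherwise.

Fix $z$ with at most $0.6n$ positive entries. Hoeffding's inequality gives $\mathbb P(t_i(z)=1)\le e^{-\ell/50}\le1/(2M)$. A second application gives
$$\mathbb P(t(z)>1/M)\le e^{-m/(2M^2)}\le e^{-n}.$$
If $z$ has at least $0.8n$ positive entries, the same bound holds for the event $t(z)<1-1/M$. Since $2^ne^{-n}<1$, some choice of the samples works for all $z$. ∎
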